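# WHEN WALKERS VOTE: CYCLES, QUOTAS, AND MEDIAN SHARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A walker applies several edits to a sentence in a random admissible order and credits each edit with the step it produces. Different walkers rank the edits differently. We ask how large a majority of walkers must agree before their pairwise verdicts fit into one ranking. For arbitrary voters and $K$ alternatives the required quota is $1-1/K$. We show that for walkers a constant often suffices, however strongly the edits interact. If two edits take part in no precedence constraint, and one receives the larger share on more than $9/10$ of the orderings, then it has the larger median share. Such verdicts therefore never form a cycle. The median statement fails below $7/8$, and cycles occur at every quota below $5/6$. For unconstrained lattices in which the influence of each edit on each other edit tends to zero, $5/6$ is the exact threshold for both properties. Under precedence constraints there is a dichotomy: a universal quota below one exists when chains of constraints contain at most two edits, and none exists when they may contain three.

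## 1 INTRODUCTION

Take the sentence *The careful doctor treats the patient* and ask which of six edits moves its representation most. Anonymous (2026) measure this with *walkers*, paths that apply the edits one at a time and assign each a share of the total change. On Qwen2.5-0.5B they obtain two answers. The action edit has the larger mean share, 0.31 against 0.29 for the subject edit (their Table 2), but the subject edit leads on most orderings (their Table 3). Across their fifteen lattices, the fraction of orderings that name the most frequent leader ranges from 0.56 to 1.

This fraction treats the orderings as voters, and votes can be circular. Most walkers may put a first edit above a second, most the second above a third, and most the third above the first. We ask whether some fixed level of agreement rules this out, and which ranking the verdicts then describe.

The classical bounds leave the question open. For $K$ arbitrary random variables, every comparison in a cycle can hold with probability $1-1/K$. For independent ones the limit is $3/4$ (Usiskin, 1964; Trybuła, 1965). The shares read by one walker are far from independent. Two edits act on nested sets of earlier edits, and each set reveals which of the two came first. But the shares are also increments of a single function on the lattice, and this restricts how that common information can be used.

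**Contributions.**

1. **A quota independent of the number of edits** (§3.1). Between edits that take part in no precedence constraint, a majority above $9/10$ always agrees with the median share. The constant cannot be lowered below $7/8$.
2. **The exact threshold for diffuse interactions** (§3.2). In unconstrained lattices with vanishing influences, the threshold is $5/6$.
3. **A dichotomy for prerequisites** (§3.3). A universal quota below one exists for precedence orders of height two, and not for height three.

## 2 THE WALKERS AND THEIR VOTE

### 2.1 From readouts to verdicts

We use the setting of Anonymous (2026). A set $N$ of $K$ edits carries a partial order, where $k\prec l$ means that $k$ is a prerequisite of $l$. The *nodes* of the lattice are the subsets closed under taking prerequisites. Node $S$ has mean state $\boldsymbol m_S$, the composite effect is $\boldsymbol\mu^*=\boldsymbol m_N-\boldsymbol m_\emptyset\neq\mathbf 0$, and the *projection game* is
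$$v(S)=\langle \boldsymbol m_S-\boldsymbol m_\emptyset,\boldsymbol\mu^*\rangle/\|\boldsymbol\mu^*\|^2 .$$
Write $\partial_iv(S)=v(S+i)-v(S)$. A *walker* is a uniformly random ordering that respects $\prec$. Its *readout* $w_i$ is $\partial_iv$ at the set of edits preceding $i$, and the Shapley share is $\phi_i=\mathbb E w_i$. Nothing is assumed about the states. They may be averages over a fixed finite set of contexts, so the results apply exactly to measured readouts.

**Definition 2.1 (Verdict, median share).** *Edit $i$ outranks edit $j$ at quota $q$ if $\Pr(w_i>w_j)>q$. A cycle at quota $q$ is a cyclic sequence of edits, each outranking the next. The median share of $i$ is $M_i=\min\{m:\Pr(w_i\le m)\ge 1/2\}$.*

**Definition 2.2 (Free, extremal, height).** *An edit is free if it is comparable to no other edit, and extremal if it is minimal or maximal. A lattice is unconstrained if all edits are free. Its height is the largest number of edits in a chain of $\prec$.*

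The height is at most two exactly when all edits are extremal. The sixteen-edit lattice of Anonymous (2026) is unconstrained. Their six-edit lattices have height two and four free edits.

### 2.2 What two edits on one walker have in common

Draw times $(t_k)_{k\in N}$ uniformly from the polytope $\{t\in[0,1]^N: t_k\le t_l \text{ if } k\prec l\}$. Sorting the edits by time gives a walker, independent of the sorted times, which are uniform order statistics (Stanley, 1986). Let $S_t=\{k:t_k<t\}$. Write $\rho(X,Y)$ for the largest correlation between a function of $X$ and a function of $Y$, with $\rho=0$ if either is constant.

**Lemma 2.3 (Memory of a walker).** *In every lattice:*

*(a) For fixed $0<s<t<1$,*
$$\rho(S_s,S_t)\le r(s,t):=\sqrt{\frac{s(1-t)}{t(1-s)}} .$$

*(b) If $s<t$ are the smaller and larger of two further independent uniform times, then $\rho(S_s,S_t)\le 1/2$.*

Part (a) belongs to the known spectral theory of distributive lattices (§5). A short proof of both parts is in Appendix A.

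The lemma does not by itself bound the dependence between two readouts, because each may also depend on which of the two edits came first. For that we use the *square identity*. At any node $R$ where both $i$ and $j$ can be applied,
$$\partial_iv(R)-\partial_jv(R)=\partial_iv(R+j)-\partial_jv(R+i), \tag{1}$$
since both sides equal $v(R+i)-v(R+j)$.

**Proposition 2.4 (A shared walker at best halves the variance).** *For distinct free edits $i,j$,*
$$\operatorname{Var}(w_i-w_j)\ge\tfrac12(\operatorname{Var}w_i+\operatorname{Var}w_j),$$
*and the constant $1/2$ is attained.*

The proof is in Appendix B. Variances do not decide a vote, however, and comparing the readouts with a threshold destroys the linear relation (1). The next section works with the sign information that remains.

## 3 THE QUOTA AND THE MEDIAN SHARE

All three positive results start from the same reduction. Suppose $i\ne j$ and $M_i\le M_j$, and put $m=M_i$. Then
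$$\Pr(w_i\le m)\ge\tfrac12,\qquad \Pr(w_j\ge m)\ge\tfrac12, \tag{2}$$
and $\Pr(w_i>w_j)\le1-\varepsilon$, where
$$\varepsilon:=\Pr(w_i\le m\le w_j). \tag{3}$$
It suffices to bound $\varepsilon$ from below under (2). For independent variables $\varepsilon\ge1/4$, which is the familiar proof of the quota $3/4$.

### 3.1 Nine tenths for free edits

**Theorem 3.1 (The nine-tenths rule).** *Let $i$ and $j$ be free edits of any lattice. If $i$ outranks $j$ at quota $9/10$, then $M_i>M_j$. In particular, the free edits contain no cycle at quota $9/10$. The first assertion is false at every quota below $7/8$, even for unconstrained lattices.*

The proof is in Appendix B, and the counterexample is in §4.2. The remaining edits may be constrained in any way.

The theorem gives the agreement statistic a meaning. In an unconstrained lattice, an edit that strictly leads on more than 90% of the orderings has the unique largest median share. Conversely, an edit with the largest median share matches or exceeds any given rival on at least 10% of the orderings. The Shapley share has neither property at any quota below one (§4.1).

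### 3.2 Five sixths for diffuse lattices

In a long sentence, the share of an edit may depend a little on many other edits and decisively on none.

**Definition 3.2 (Diffuse lattice).** *An unconstrained lattice is $\tau$-diffuse if, for all distinct $i,k$, all real $m$ and all $s\in(0,1)$,*
$$s(1-s)\Pr\big(\mathbf 1\{\partial_iv(R)\le m\}\ne\mathbf 1\{\partial_iv(R+k)\le m\}\big)\le\tau,$$
*where $R$ contains each edit other than $i,k$ independently with probability $s$.*

**Theorem 3.3 (The diffuse threshold).**

*(a) For every $q>5/6$ there is $\tau>0$ such that, in every $\tau$-diffuse lattice, $M_i>M_j$ whenever $i$ outranks $j$ at quota $q$.*

*(b) For every $q<5/6$ and $\tau>0$, some $\tau$-diffuse lattice has a cycle at quota $q$.*

Part (a) is proved in Appendix C and part (b) in §4.3. The threshold stays above $3/4$ even as all influences vanish, because two edits can respond to the same collective fluctuation of the others.

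The constant comes from the angles of a triangle. Two uniform times cut $[0,1]$ into exchangeable lengths $a=s$, $b=t-s$ and $c=1-t$. In the triangle with vertices $(\sqrt{bc},0,0)$, $(0,\sqrt{ca},0)$ and $(0,0,\sqrt{ab})$, the angle at the second vertex has cosine $r(s,t)$. The three angles have the same law and sum to $\pi$, so
$$\mathbb E\,\frac{\arccos r(s,t)}{2\pi}=\frac16 . \tag{4}$$

### 3.3 Prerequisites: two levels or three

**Theorem 3.4 (Height dichotomy).**

*(a) Let $i$ and $j$ be extremal edits of any lattice. If $i$ outranks $j$ at quota $1-10^{-8}$, then $M_i>M_j$. In particular, no lattice of height at most two has a cycle at this quota.*

*(b) For every $q<1$, some lattice of height three has a cycle at quota $q$.*

Part (a) is proved in Appendix D and part (b) in §4.4. The constant in (a) is not optimised; its role is to be independent of the lattice. An extremal edit can slide to one end of the path, where the walker is nearly independent of its state further in. An edit constrained on both sides can be pinned in place, and edits pinned together behave like alternatives before an arbitrary electorate.

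## 4 CONSTRUCTIONS

**Setup.** Write $z_k=\mathbf 1\{k\in S\}$. Each example is a function $u$ on the nodes with $u(\emptyset)=0$. To realise it, take the states $\boldsymbol m_S=\mathbf 1_S+\eta\,u(S)\mathbf 1/K$ in $\mathbb R^K$, with $\eta>0$ small. Then
$$v(S)=\frac{|S|+\eta\,u(S)}{K+\eta\,u(N)} .$$
The readouts of $v$ are a common increasing affine function of those of $u$, so we compute with $u$. As $\eta\to0$, the effects of the edits approach fixed orthonormal vectors. Every example therefore occurs arbitrarily close to an additive lattice.

### 4.1 Two small examples

In an unconstrained lattice with only pairwise interactions, reversing an ordering sends $w$ to $2\phi-w$ (Mayer & Wüthrich, 2025). So $w_i-w_j$ is symmetric about its mean, and a simple majority agrees with the Shapley share.

**Three-way interactions produce cycles.** On five free edits take
$$u=z_2(3z_4z_5-1)+z_3\big(1-3(1-z_4)(1-z_5)\big).$$
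Here $w_1=0$. The readout $w_2$ is $2$ if edit 2 follows both 4 and 5, and $-1$ otherwise. The readout $w_3$ is $-2$ if edit 3 precedes both, and $1$ otherwise. Hence $w_1>w_2$, $w_2>w_3$ and $w_3>w_1$ have probabilities $2/3$, $7/12$ and $2/3$.

**No quota below one recovers the Shapley ranking.** On $K$ free edits take $u=z_1/(2K)+z_2z_3\cdots z_K$. Then $\phi_1<\phi_2=1/(K-1)$, although $\Pr(w_1>w_2)=1-1/(K-1)$.

### 4.2 Overruling the median with seven eighths

Take free edits 1 and 2 and $2\ell$ auxiliary free edits. Let $c(S)=1/2$ if $S$ contains at most $\ell$ auxiliary edits, and $c(S)=-2$ otherwise. Put $u=z_1z_2+z_2\,c(S)$.

The readout $w_1$ is uniform on $\{0,1\}$, so $M_1=0$. Edit 2 meets $c=1/2$ with probability $(\ell+1)/(2\ell+1)>1/2$, so $M_2\ge1/2$. Yet $w_1\le w_2$ only if edit 1 precedes edit 2 and edit 2 meets $c=1/2$. As $\ell\to\infty$, the probability of this tends to $\Pr(t_1<t_2<1/2)=1/8$. This proves the last assertion of Theorem 3.1.

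### 4.3 Cycles up to five sixths

Fix $n$ with $1/6+1/n<1-q$. Take free edits $0,\dots,n$ and two groups of $\ell$ auxiliary free edits. If $S$ contains $a$ edits of the first group and $b$ of the second, put
$$\xi(S)=\frac{a-b}{\sqrt{1+(a+b)(2\ell-a-b)/(2\ell)}} .$$
Let $\theta_k$ be the $k/n$ quantile of the standard normal law, with $\theta_0=-\infty$ and $\theta_n=\infty$. Define
$$u=\sum_{k=0}^n z_k\big((n+1)\mathbf 1\{\xi\le\theta_k\}-k\big).$$

**The edits $0,\dots,n$ form a cycle.** Always $w_n=1>0=w_0$. For $k<n$, we have $w_k>w_{k+1}$ unless $\xi>\theta_k$ at time $t_k$ and $\xi\le\theta_{k+1}$ at time $t_{k+1}$.

For fixed $s<t$ and $\ell\to\infty$, the central limit theorem shows that $(\xi(S_s),\xi(S_t))$ converges to a standard normal pair $(X,Y)$ with correlation $r(s,t)$. Up to a null set, $X>\theta\ge Y$ is the event $|X+Y-2\theta|<X-Y$. Since $X+Y$ is centred normal and independent of $X-Y$, this event is most likely at $\theta=0$, where its probability is $\arccos(r)/(2\pi)$. Also $\Pr(\theta_k<Y\le\theta_{k+1})=1/n$. Averaging over the two times with (4) gives
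$$\limsup_{\ell\to\infty}\Pr(w_k\le w_{k+1})\le\tfrac16+\tfrac1n<1-q .$$

**The lattice is diffuse.** Uniformly for $s$ in compact subsets of $(0,1)$, the variable $\xi(S_s)$ is asymptotically normal, and changing at most two edits changes it by $o(1)$ in probability. So with probability tending to one, no indicator $\mathbf 1\{\xi\le\theta_l\}$ varies among $R$, $R+i$, $R+k$ and $R+i+k$. On that event $\partial_iu(R)=\partial_iu(R+k)$. Near $s=0$ and $s=1$, the factor $s(1-s)$ is already below $\tau$. This proves Theorem 3.3(b).

### 4.4 Pinned edits

Let $n=2^d$. Take edits $0,\dots,n-1$, a block of $\ell$ edits that precede all of them, a block of $\ell$ edits that follow all of them, and $d$ free edits. The height is three. Let $\beta(S)\in\{0,\dots,n-1\}$ be the number whose binary digits record which free edits lie in $S$, and put
$$u=\sum_{k=0}^{n-1}z_k\cdot\big((\beta(S)-k)\bmod n\big).$$
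The times of edits $0,\dots,n-1$ are the middle $n$ of $2\ell+n$ uniform order statistics, so they tend to $1/2$ as $\ell\to\infty$. With probability tending to one, all these edits meet the same value $\beta=\beta(S_{1/2})$, which is uniform. Then $w_k>w_{k+1}$, with indices modulo $n$, unless $\beta=k$. Each comparison thus has probability tending to $1-1/n$. Taking $d$ large proves Theorem 3.4(b).

## 5 RELATED WORK

**Walkers and rankings of players.** The lattice of edits, the projection game and the agreement statistic are due to Anonymous (2026), building on Shapley (1953), Faigle & Kern (1992) and Castro et al. (2009). Kargin (2005) studies the variance of a player's marginal contribution. Closest in aim is the ceteris paribus majority of Haret et al. (2018), which compares two players by adding each to the same coalition. They meet a Condorcet paradox and restrict the domain to avoid it. A walker compares two edits at different nodes of one path, and Theorems 3.1 and 3.4(a) need no restriction on the game.

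**Cycles and quotas.** The bounds $1-1/K$ and $3/4$ go back to Usiskin (1964) and Trybuła (1965); see also Komisarski (2021). The first is the only earlier bound we know that applies to the readouts of a walker. The two-valued readouts in §4.3 adapt the classical extremal dice. Constant quotas are known for spatial voting under concavity assumptions (Caplin & Nalebuff, 1988) and for the *positions* of elements in a random linear extension (Yu, 1998). A readout can be an arbitrary function of the preceding set, so those results do not cover it. The low-influence approach to Condorcet's paradox is that of Kalai (2002) and Mossel et al. (2010), and Theorem 3.3(a) uses a theorem of Mossel (2010).

**Correlation along a chain.** Leake et al. (2025) bound the spectrum between levels of a distributive lattice through their trickle-down theorem for path complexes, and we claim no novelty for Lemma 2.3(a). The three-variable step in our proof is a form of the angle inequality of Kassabov (2011). The constant $1/2$ for the minimum and maximum of two samples goes back to Terrell (1983).

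## 6 CONCLUSION

**Limitations.** We have not found the exact constants for general unconstrained lattices. The threshold for excluding cycles lies in $[5/6,\,9/10]$, and the threshold for agreement with the median lies in $[7/8,\,9/10]$. The constant for height two is too close to one for practical use. The voters are single uniformly random walkers, and we do not treat votes among averages of several walkers. We ran no experiments and do not claim that cycles occur in a particular language model.

A bare majority of walkers need not describe any ranking, even when the lattice is almost additive. Among free edits, a majority above nine tenths always does, and the ranking it follows is that of the median shares. A study that reports how often orderings agree should therefore report the median share beside the Shapley share.

## A PROOF OF LEMMA 2.3

**Three variables.** Let $X,Y,Z$ be a finite Markov chain with $\lambda=\rho(X,Y)<1$ and $\mu=\rho(Y,Z)<1$. Suppose the maximal correlation of $X,Y$ given any value of $Z$ is at most $\alpha$, and that of $Y,Z$ given any value of $X$ is at most $\beta$. We claim
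$$\lambda^2(1-\beta^2)\le\alpha^2. \tag{5}$$
If $\lambda>0$, choose centred $\varphi(X),\psi(Y)$ of unit variance with $\mathbb E[\varphi\mid Y]=\lambda\psi$. Put $c=\operatorname{Var}\mathbb E[\psi\mid Z]\le\mu^2$. The Markov property gives $\mathbb E[\varphi\mid Z]=\lambda\mathbb E[\psi\mid Z]$. By Cauchy–Schwarz,
$$\lambda(1-c)=\mathbb E\operatorname{Cov}(\varphi,\psi\mid Z)\le\alpha\sqrt{(1-\lambda^2c)(1-c)} .$$
Since $(1-c)/(1-\lambda^2c)$ decreases in $c$, we get $\alpha^2\ge\lambda^2h$ with $h=(1-\mu^2)/(1-\lambda^2\mu^2)$. This also holds if $\lambda=0$. By symmetry, $\beta^2\ge\mu^2(1-\lambda^2)/(1-\lambda^2\mu^2)=1-h$. Together these give (5).

**Consecutive nodes.** Let $A_k$ be the set of the first $k$ edits. Given $A_k$, the two parts of the path are independent walkers on $A_k$ and on its complement, so $(A_k)$ is a Markov chain. Admissible orderings are connected by adjacent transpositions, each of which changes a single $A_k$. The support of $(A_k,A_{k+1})$ is therefore a connected bipartite graph, and $\rho(A_k,A_{k+1})<1$. We show by induction on $K$ that
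$$\rho(A_k,A_{k+1})^2\le\frac{k(K-k-1)}{(k+1)(K-k)} . \tag{6}$$

The cases $k=0$ and $k=K-1$ are trivial. Let $K=3$ and $k=1$. One of the two nodes is constant unless the order has at most one relation. With no relation, a centred function $\varphi$ of the first edit has conditional mean $-\varphi(\text{last})/2$ given the last edit. With one relation, the two nodes record whether the free edit is first and whether it is last, and these events have correlation $-1/2$. In both cases $\rho=1/2$, as required.

For $K\ge4$ and $1\le k\le K-3$, apply (5) to $A_k,A_{k+1},A_{k+2}$. The induction hypothesis for $k+2$ edits and for $K-k$ edits allows
$$\alpha^2=\frac{k}{2(k+1)},\qquad 1-\beta^2=\frac{K-k}{2(K-k-1)},$$
which gives (6). The case $k=K-2$ is the case $k=1$ for the reversed order.

**Fixed times.** Maximal correlation is submultiplicative along a Markov chain, so (6) telescopes to
$$\rho(A_k,A_l)^2\le \frac{k(K-l)}{l(K-k)}\qquad(k<l).$$
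Adjoin $n$ free edits, take $k=\lfloor sn\rfloor$ and $l=\lfloor tn\rfloor$, and let $n\to\infty$. The $k$th and $l$th times converge to $s$ and $t$. Hence $(A_k\cap N,A_l\cap N)=(S_s,S_t)$ with probability tending to one, and (a) follows.

**Random times.** For fixed times, let $\varphi(S_s)$ have mean $a(s)$ and standard deviation $\sigma(s)$, and let $\psi(S_t)$ have mean $b(t)$ and standard deviation $\sigma'(t)$. For random times, (a) gives
$$\operatorname{Cov}(\varphi,\psi)\le\operatorname{Cov}(a(s),b(t))+\mathbb E[r\sigma\sigma'] .$$
The pair $(s,1-t)$ is exchangeable, so the operator $p\mapsto\mathbb E[p(1-t)\mid s]$ is self-adjoint. It maps $x^n$ to $(1-x)^n/(n+1)$. The orthogonal polynomials are thus a complete set of eigenfunctions, with eigenvalues $(-1)^n/(n+1)$. So the first term is at most $\frac12\sqrt{\operatorname{Var}a\operatorname{Var}b}$.

For the second term, $\mathbb E[\frac{1-t}{1-s}\mid s]=\mathbb E[\frac st\mid t]=\frac12$, and therefore
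$$\mathbb E[r\sigma\sigma']\le\Big(\mathbb E\Big[\tfrac{1-t}{1-s}\sigma^2\Big]\,\mathbb E\Big[\tfrac st\sigma'^2\Big]\Big)^{1/2}=\tfrac12\sqrt{\mathbb E\sigma^2\,\mathbb E\sigma'^2}.$$
Adding the two bounds and applying Cauchy–Schwarz gives (b). □

## B PROOFS OF PROPOSITION 2.4 AND THEOREM 3.1

Let $i,j$ be free, and write $R_t=S_t\setminus\{i,j\}$. Let $S$ and $T$ be the values of this process at $\min(t_i,t_j)$ and $\max(t_i,t_j)$. Lemma 2.3(b), applied to the remaining edits, gives $\rho(S,T)\le1/2$. Which of $i,j$ comes first is a fair coin independent of $(S,T)$.

**Variances.** Subtract an additive game so that $\mathbb Ew_i=\mathbb Ew_j=0$. By (1), there are functions $p,p',d$ of the node $R$ with
$$\partial_iv(R)=p+d,\quad\partial_jv(R)=p-d,\quad\partial_iv(R+j)=p'+d,\quad\partial_jv(R+i)=p'-d .$$
Then $\mathbb Ew_iw_j=\mathbb E[p(S)p'(T)]-\mathbb E[d(S)d(T)]$. The last expectation equals $\mathbb E(\int_0^1d(R_t)\,dt)^2\ge0$. The means of $p(S)$ and $p'(T)$ sum to zero, so their product is nonpositive. Hence
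$$\mathbb Ew_iw_j\le\tfrac14\big(\mathbb Ep(S)^2+\mathbb Ep'(T)^2\big)\le\tfrac14(\mathbb Ew_i^2+\mathbb Ew_j^2),$$
which is the stated inequality. For $u=(z_1+z_2)(z_3-z_4)$ on four free edits, $w_1$ and $w_2$ have variance $1/3$ and covariance $\mathbb E(t_4-t_3)^2=1/6$, so equality holds. This proves Proposition 2.4.

**Two patterns are forbidden.** Assume (2), and define
$$f(R)=\mathbf 1\{\partial_iv(R)\le m\},\qquad f'(R)=\mathbf 1\{\partial_iv(R+j)\le m\},$$
$$g(R)=\mathbf 1\{\partial_jv(R)\ge m\},\qquad g'(R)=\mathbf 1\{\partial_jv(R+i)\ge m\}.$$
If $f=g=1$, the left side of (1) is nonpositive. If $f'=g'=0$, the right side is positive. The same holds with primed and unprimed functions exchanged. So at every node
$$(f,g,f',g')\notin\{(1,1,0,0),\,(0,0,1,1)\}. \tag{7}$$

**The probability as a bilinear form.** Put $x=f-g$ and $y=f+g-1$, and define $x',y'$ likewise. These take values in $\{-1,0,1\}$, with $x^2+y^2=x'^2+y'^2=1$. By (7), $y(R)y'(R)\ge0$ at every node $R$.

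Inside expectations and probabilities, evaluate unprimed functions at $S$ and primed ones at $T$. Set
$$\bar x=\mathbb E(x+x'),\quad\bar y=\mathbb E(y+y'),\quad\nu=\tfrac12\mathbb E(y^2+y'^2),\quad\Gamma=\mathbb E(xx'-yy').$$
The probabilities in (2) are $\frac12+\frac14(\bar y\pm\bar x)$, so $|\bar x|\le\bar y$. Conditioning on which edit comes first,
$$\varepsilon=\tfrac12\mathbb E(fg'+gf')=\tfrac14(1+\bar y-\Gamma). \tag{8}$$

**Opposite signs are limited.** Let $\zeta=\Pr(yy'=-1)$. The sets of nodes $U=\{y=1\}$ and $V=\{y'=-1\}$ are disjoint. Let $a$ and $b$ be the lengths of time that $(R_t)$ spends in $U$ and in $V$. Then
$$\zeta_1:=\Pr(S\in U,T\in V)\le2\,\mathbb E[ab]\le\mathbb Ea^2+\mathbb Eb^2=\Pr(S,T\in U)+\Pr(S,T\in V).$$
By disjointness,
$$\Pr(S\in U)+\Pr(T\in V)\ge\Pr(S,T\in U)+\Pr(S,T\in V)+2\zeta_1\ge3\zeta_1 .$$
Adding the same inequality with both signs reversed gives
$$\zeta\le\tfrac23\nu. \tag{9}$$

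**A bound for small $\nu$.** Since $\rho(S,T)\le1/2$,
$$\operatorname{Cov}(x,x')\le\tfrac14\mathbb E(x^2+x'^2)=\tfrac12(1-\nu).$$
Also $\mathbb Ex\,\mathbb Ex'\le\bar x^2/4\le\bar y$, and $-\mathbb E[yy']\le\zeta$. With (9),
$$\Gamma\le\tfrac12+\tfrac16\nu+\bar y. \tag{10}$$

**A bound for large $\nu$.** Pointwise,
$$xx'-yy'\le(1-y^2)(1-y'^2)-yy'=1-y^2-y'^2+2\cdot\mathbf 1\{yy'=-1\}.$$
With (9),
$$\Gamma\le1-2\nu+2\zeta\le1-\tfrac23\nu. \tag{11}$$

Four fifths of (10) plus one fifth of (11) gives $\Gamma\le\frac35+\frac45\bar y$. Since $\bar y\ge0$, (8) yields $\varepsilon\ge1/10$. □

## C PROOF OF THEOREM 3.3(a)

**The Gaussian bound.** We use the following case of Mossel (2010, Theorem 1.14). Fix the law of a pair of nonconstant bits with correlation $r\in[0,1)$, and take any number of independent copies. Let $f$ and $g$ be $[0,1]$-valued functions of the first bits and of the second bits. The *influence* of a coordinate is the expected conditional variance given the other coordinates. For each $\delta>0$ there is $\tau'>0$, independent of the number of copies, such that if all influences of $f$ and $g$ are at most $\tau'$, then
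$$\mathbb E[fg]\ge\Pr(X\le a,\,Y\ge b)-\delta .$$
Here $(X,Y)$ is a standard normal pair with correlation $r$, $\Pr(X\le a)=\mathbb Ef$ and $\Pr(Y\ge b)=\mathbb Eg$.

The derivative of $\Pr(X\le a,Y\ge b)$ in $r$ is minus the joint density at $(a,b)$, and that density is at most $1/(2\pi\sqrt{1-r^2})$. Integrating from zero gives
$$\operatorname{Cov}(f,g)\ge-\frac{\arcsin r}{2\pi}-\delta. \tag{12}$$

**The relative order becomes irrelevant.** Take any sequence of $\tau$-diffuse lattices with $\tau\to0$, each with $i,j,m$ satisfying (2). It suffices to show $\liminf\varepsilon\ge1/6$. Use $f,f',g,g'$ from Appendix B. Definition 3.2 also covers $g$ and $g'$, because $\partial_jv$ takes finitely many values.

For each fixed $s$, we have $\Pr(f(R_s)\ne f'(R_s))\le\tau/(s(1-s))$, and likewise for $g$. By dominated convergence,
$$\varepsilon=\mathbb E[f(R_{t_i})g(R_{t_j})]+o(1),$$
and each of the two factors has mean at least $\frac12-o(1)$.

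**Averaging over the times.** Fix distinct values of $t_i,t_j$, with $s$ the smaller and $t$ the larger. The pairs $(\mathbf 1\{k\in R_s\},\mathbf 1\{k\in R_t\})$ are independent over $k$, with correlation $r(s,t)$. Conditioning on the absence of $j$ in Definition 3.2 bounds every influence of $f$ by $\tau/(1-t_i)$. Likewise every influence of $g$ is at most $\tau/(1-t_j)$. So (12) eventually holds for every $\delta>0$.

Since $t_i$ and $t_j$ are independent, the product of the two conditional means has expectation at least $\frac14-o(1)$. Fatou's lemma for the bounded conditional covariances, together with (4), gives
$$\liminf\varepsilon\ge\frac14-\mathbb E\,\frac{\arcsin r(s,t)}{2\pi}=\mathbb E\,\frac{\arccos r(s,t)}{2\pi}=\frac16 .\qquad\square$$

## D PROOF OF THEOREM 3.4(a)

Assume (2), and suppose $\varepsilon<10^{-8}$. Put $F=\mathbf 1\{w_i\le m\}$ and $H=\mathbf 1\{w_j<m\}$. Since $\mathbb EH\le\frac12\le\mathbb EF$ and $\Pr(F>H)=\varepsilon$,
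$$\Pr(F\ne H)\le2\varepsilon,\qquad\tfrac12\le\mathbb EF\le\tfrac12+\varepsilon. \tag{13}$$
We first show that $F$ hardly depends on $t_i$ and $t_j$, and then contradict Lemma 2.3(a).

Condition on the times $\omega$ of all other edits. They confine $t_i$ and $t_j$ to intervals $I$ and $J$. Each interval contains 0 or 1, because the edits are extremal. The pair $(t_i,t_j)$ is uniform on $I\times J$, or on its part on one side of the diagonal if $i$ and $j$ are comparable. The diagonal divides this region into at most two *pieces* of positive area. On each piece, $F$ depends only on $t_i$ and $H$ only on $t_j$. Let $B$ be the subset of the region where $F\ne H$.

**Both indicators are nearly constant on a piece.** Consider the piece $P$ where $t_i<t_j$; the other is symmetric. Put $e=|B\cap P|/|P|$. The closure of $P$ is convex and contains three corners of its bounding rectangle, so that rectangle has area at most $2|P|$.

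Draw $(s,t)$ and $(s',t')$ independently and uniformly from $P$. Each marginal density is at most a side of the rectangle divided by $|P|$, so $(s,t')$ has density at most $2/|P|$. If $s<s'$, then $(s,t')\in P$. If in addition $F(s)\ne F(s')$, then $(s,t')$ or $(s',t')$ lies in $B$. Therefore
$$\Pr(F(s)\ne F(s'))\le2(2e+e)=6e .$$
So $F$ differs from its more common value $c_P$ on at most a fraction $6e$ of $P$. Let $D$ be the set of points, in either piece, where $F$ or $H$ differs from the constant of that piece. Then $|D|\le7|B|$.

**The constants agree unless one piece is small.** Suppose there are two pieces with different constants. Then $i$ and $j$ are incomparable, and $W=I\cap J$ has length $\ell>0$. Since $I$ and $J$ each contain 0 or 1, one piece is half of the square $W\times W$ and has area $\ell^2/2$.

For almost every $x\in W$, both edits can be applied at the node $S_x\setminus\{i,j\}$, so (7) holds there. The lines $t_i=x$ and $t_j=x$ meet the two pieces in four segments. On the first two, $F$ equals $f$ and $f'$ at this node. On the other two, $H$ equals $1-g$ and $1-g'$. If all four values matched the constants of their pieces, they would form a pattern excluded by (7). So one of the four segments lies in $D$.

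For $x$ in the middle half of $W$, each segment has length at least $\ell/4$. One of the two orientations occurs for a set of such $x$ of measure at least $\ell/4$. Hence $|D|\ge\ell^2/16$, and the triangular piece has area at most $8|D|$.

In all cases, then, $F$ is constant outside a set of area $9|D|\le63|B|$. Let $\Phi(\omega)$ be the more likely value of $F$ given $\omega$. Averaging over $\omega$ and using (13),
$$\Pr(F\ne\Phi)\le126\,\varepsilon. \tag{14}$$

**The value persists at early times.** Reversing the order and replacing $v(S)$ by $v(N)-v(N\setminus S)$ preserves the law of the readouts, so we may assume that $i$ is minimal. Let $L$ be the earliest time of a successor of $i$, or 1 if there is none. Given all other times, $t_i$ is uniform on $[0,L]$.

Define $F_s=\mathbf 1\{\partial_iv(S_s\setminus\{i\})\le m\}$ if $S_s$ contains no successor of $i$, and $F_s=0$ otherwise. This is a function of $S_s$, it does not depend on $t_i$, and $F=F_{t_i}$. So (14) reads
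$$\mathbb E\Big[\frac1L\int_0^L\mathbf 1\{F_s\ne\Phi\}\,ds\Big]\le126\,\varepsilon. \tag{15}$$

The variable $L$ is a concave function on a convex polytope. By the Brunn–Minkowski inequality, $x\mapsto\Pr(L\ge x)$ is log-concave, and it equals 1 at zero. Let $b>0$ be a median of $L$, and put $\delta=1/20$. Log-concavity gives
$$\Pr(L\ge\delta b)\ge2^{-\delta}\ge1-\delta,\qquad\Pr(L>b/\delta)\le2^{-1/\delta}\le\delta .$$
The event $G=\{\delta b\le L\le b/\delta\}$ thus has probability at least $1-2\delta$, and (15) implies
$$\int_0^{\delta b}\Pr(F_s\ne\Phi,\ G)\,ds\le126\,\varepsilon\,b/\delta .$$
Hence there are fixed times $s\in(0,\delta^2b)$ and $t\in(\delta b/2,\delta b)$ with
$$\Pr(F_s\ne\Phi),\ \Pr(F_t\ne\Phi)\ \le\ 2\delta+126\,\varepsilon/\delta^3\ <\ 0.111 .$$

**The contradiction.** The last bound gives $\Pr(F_s\ne F_t)<0.222$. With (13) and (14), it also puts the means of $F_s$ and $F_t$ within $0.112$ of $1/2$, so both variances exceed $0.237$. But $r(s,t)\le\sqrt{s/t}<\sqrt{2\delta}<0.32$, and Lemma 2.3(a) yields
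$$\Pr(F_s\ne F_t)\ge\operatorname{Var}(F_s-F_t)\ge(1-0.32)(\operatorname{Var}F_s+\operatorname{Var}F_t)>0.32 .$$
This is a contradiction, so $\varepsilon\ge10^{-8}$. □
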